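# Optimal Memory for Distance-Sensitive Filters under Coordinate-Wise Similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance-sensitive filter summarizes $N$ points and reports whether a query is similar to one of them. We determine its optimal size, including the leading constant, for every similarity on strings over a fixed alphabet that is a ratio of two coordinate-wise sums with positive denominator. For worst-case data in dimension $\omega(\log N)$, constant true and false positive rates $0<q<p<1$, and almost every pair of similarity thresholds, the optimal expected size is
$$(p-q)\left(1/\kappa-1+o(1)\right)N\log_2N$$
bits. Here $\kappa$ is a strong data processing constant, defined by an optimization over a single coordinate. Shared randomness is free and running time is unrestricted. The formula extends to Jaccard similarity on universes of size at most $2^{\sqrt N}$. There we find $\kappa$ in closed form when the lower threshold exceeds $1/3$, and we show that MinHash becomes optimal as that threshold tends to zero. The lower bound comes from a new container theorem, which bounds description length in terms of dual total correlation.

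## 1 Introduction

Many similarity search systems cannot afford to keep their data. They keep a summary, from which they must decide whether a query resembles any of the points. Such a summary is called a *distance-sensitive filter* [17]. Engels, Coleman and Shrivastava [10] showed that filters suffice for near neighbor search. Their index, FLINNG, splits the data into groups, builds a filter for each group, and recovers the neighbors from the positive answers. Their framework allows any classifier to serve as the filter. We ask how small such a classifier can be.

**Applications:** FLINNG is used on genomes, text and embeddings, each with its own similarity. It reaches all of them through locality-sensitive hashing (LSH). One would like to know whether hashing wastes memory. One would also like to know whether a summary that pools the points, such as a sum of vectors [16] or a trained model, could be much smaller.

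The second question is the harder one. For exact membership, a Bloom filter needs only $O(1)$ bits per point. The known lower bounds for approximate membership measure the volume of the accepted region. When both error rates are constant, that region and its interior can both have constant volume, and such arguments give only $\Omega(N)$ bits.

### 1.1 Our Contribution

We give one formula for all coordinate-wise similarities (Definition 1). These include Hamming similarity over any fixed alphabet, inner products, $\ell_p^p$ distances on a fixed grid, and substitution-matrix scores. Under the conditions in the abstract, we prove the following.

- A filter needs $(p-q)(1/\kappa-1)\log N$ bits per point, to first order, and this is achievable.
- If $\kappa<1$, an index that names an isolated near neighbor with probability $p$ needs $(p/\kappa)\log N$ bits per point. This is also achievable.
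- For Jaccard similarity with thresholds $1/3<S_L<S_H<1$,
$$\kappa=\left(\frac{2(S_H-S_L)}{(1+S_H)(1-S_L)}\right)^2 .$$

Our optimal filter stores one short record per point, in no particular order, together with $o(N)$ shared bits. On worst-case data, no other way of pooling points improves the leading term. Generic hashing can be wasteful, however. At $S_L=0.6$ and $S_H=0.9$, the best constant valid for all LSH families is $1/\kappa-1\approx0.78$, while the Jaccard optimum is about $0.60$.

## 2 Related Work

**Filters:** Kirsch and Mitzenmacher [17] introduced distance-sensitive Bloom filters. Goswami et al. [12] proved nearly tight bounds in Hamming space, and Biton et al. [8] proved a lower bound on the sphere. Both results forbid false negatives. With two-sided error, an $\Omega(N)$ bound follows from the indexing problem [9]. Guo and Li [13] give the sharp two-sided trade-off for exact membership.

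**Sketches:** Sketches of $O(\log N)$ bits per point separate near pairs from far pairs [18, 19]. Indyk and Wagner [15] give nearly optimal Euclidean nearest neighbor sketches. Their lower bound assumes polynomially small failure probability.

**Random Data:** Tuncel [22] found the storage needed to identify a noisy query among random, separately compressed entries. Gheisari et al. [11] study specific pooled summaries in a similar model. Our lower bound allows arbitrary joint compression and asks only for a yes or no answer.

**Data-Dependent Hashing:** Andoni and Razenshteyn [5] reduce worst-case Euclidean data to random data by clustering. Ahle and Knudsen [1] relate set similarity search to hypercontractivity. We also reduce to random data, but use conditioning and a minimax argument in place of geometry.

**Tools:** Austin [7] showed that small dual total correlation implies closeness to a mixture of product measures. His transportation error is too large for our purpose. Our eigenvalue count follows the idea of Arora, Barak and Steurer [6]. Lemma 3 adapts the round elimination argument of Naor [20]; see also [3]. We also use boosting as in [21] and rejection sampling as in [14].

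## 3 Background

**Formal Problem Statement:** Logarithms are base 2, $\Sigma$ is a fixed finite alphabet, and "whp" means with probability $1-o(1)$.

**Definition 1.** A *coordinate-wise similarity* on $\Sigma^d$ has the form $\mathrm{sim}(x,y)=\sum_i a(x_i,y_i)/\sum_i b(x_i,y_i)$, for fixed real tables $a,b$ with $b>0$. A pair is *near* if $\mathrm{sim}\ge S_H$ and *far* if $\mathrm{sim}\le S_L$, where $S_L<S_H$.

**Definition 2.** A *filter* for $x_1,\dots,x_N$ accepts a query with probability at least $p$ if it is near some $x_j$. It accepts with probability at most $q$ if the query is far from every $x_j$. An *index* outputs $j$ with probability at least $p$ whenever the query is near $x_j$ and far from all other points.

The *size* of either structure is its expected number of stored bits on the worst dataset. Construction and query share free random bits, on which the data and the query do not depend.

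### 3.1 Strong Data Processing

Let $J$ be the law of a pair $(X,Y)$, with marginals $P,Q$ and channel $W$. Write $J^\perp=P\times Q$ and
$$s^*(J)=\sup_{U-X-Y}\frac{I(U;Y)}{I(U;X)}=\sup_{\pi\ne P}\frac{\mathrm{KL}(\pi W\|Q)}{\mathrm{KL}(\pi\|P)},$$
with $s^*=0$ if $X$ is constant. We use this equality and the following standard facts [2, 4].

- It suffices to let $U$ take $|\Sigma|+1$ values.
- The constant of a product of independent pairs is the largest of their constants.
- $s^*$ is at least the squared correlation of any function of $X$ with any function of $Y$. For two uniform bits it equals their squared correlation.

### 3.2 The Constant $\kappa$

For a table $\phi$ on $\Sigma^2$, let $J(\phi)$ be its mean under $J$ and let $\phi(x,y)$ be its average over coordinates. A *score pair* $(\phi_H,\phi_L)$ consists of two tables such that no $J$ has both $J(\phi_H)\ge0$ and $J(\phi_L)\ge0$. It calls $x,y$ near if $\phi_H(x,y)\ge0$ and far if $\phi_L(x,y)\ge0$. Definition 1 is the case $\phi_H=a-S_Hb$, $\phi_L=S_Lb-a$.

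**Definition 3.** A finite mixture $(w_t,J_t)$ of laws on $\Sigma^2$ is *feasible* if
$$\sum_t w_tJ_t(\phi_H)\ge0\qquad\text{and}\qquad\sum_t w_tJ_t^\perp(\phi_L)\ge0 .$$
Let $\kappa$ be the infimum of $\max_t s^*(J_t)$ over feasible mixtures, or $1$ if there are none.

In a feasible mixture, correlated strings are near and independent strings are far. Three components suffice, by Carathéodory's theorem. Compactness then gives $\kappa>0$, since a mixture of product laws cannot be feasible.

## 4 Algorithm

Fix a score pair and $0<\kappa'<\kappa$. Write $\phi(P,v)=\mathbb E_{u\sim P}\,\phi(u,v)$. The algorithm repeats the following one-coordinate step.

**Lemma 1.** There are constants $\varepsilon,g,\Lambda>0$ and $\alpha,\beta\ge0$ with the following properties. No $J$ has both mean scores at least $-2\varepsilon$. For every law $P$ on $\Sigma$ there are a channel $T_P$ with finite output and functions $b_P,G_P$ such that, for $X\sim P$, $U\sim T_P(\cdot|X)$ and all $u,v\in\Sigma$:

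1. $\mathbb E\,2^{b_P(U,v)}\le1$.
2. $\mathbb E_{U\sim T_P(\cdot|u)}\,b_P(U,v)\ge G_P(u)+\alpha(\phi_H(u,v)+2\varepsilon)+\beta(\phi_L(P,v)+2\varepsilon)$.
3. $\mathbb E\,G_P(X)\ge\kappa' I(U;X)+g$.

Moreover $|b_P|$, $|G_P|$ and $|\log(T_P(w|u)/\Pr[U=w])|$ are at most $\Lambda$.

We first sample $d_0=\lceil\log^2N\rceil$ coordinates with replacement. Whp, no score between the query and a data point changes by more than $\varepsilon$. For the rest of the construction we work in $\Sigma^{d_0}$. There, *near* means $\phi_H\ge-\varepsilon$ and *far* means $\phi_L\ge-\varepsilon$. The structure stores a *model* $\mu$, a distribution of full support on $\Sigma^{d_0}$ supplied by Lemma 2 below.

**Algorithm 1 (transcript of a point $x$).** Set $\Gamma=0$ and repeat the following round.

1. Condition $X\sim\mu$ on its transcript beginning with the symbols written so far. Let $P_1,\dots,P_{d_0}$ be its marginals. Call a string $y$ *loose* if $\operatorname{avg}_j\phi_L(P_j,y_j)\ge-2\varepsilon$.
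2. Choose $i$ uniformly, draw $U\sim T_{P_i}(\cdot|x_i)$, and write $(i,U)$. Add $\operatorname{avg}_jG_{P_j}(x_j)$ to $\Gamma$.
3. Write "stop" and halt if $\Gamma\ge\log N$, if no string near $x$ was loose in step 1, or if this is round $\lceil\log^{3/2}N\rceil$. Otherwise write "continue".

The shared randomness provides independent transcripts $\Pi_1,\Pi_2,\dots$ of samples from $\mu$. By rejection sampling we find $K$ such that $\Pi_K$ is distributed as a transcript of $x$. The *record* of $x$ consists of $\lfloor K/N\rfloor$ and $\lceil\log^{0.95}N\rceil$ randomly sampled coordinates of $x$. If the transcript reaches the last allowed round, or the record exceeds $d_0$ bits, we use a *fallback* record of $O(\log N)$ sampled coordinates instead.

An index lists the records in order, each with $K\bmod N$. A filter sorts them by $K\bmod N$ and stores these remainders as unary counts, in $2N$ bits. It lists the fallback records separately.

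**Algorithm 2 (query $y$).** Say that $y$ *matches* a transcript if it fails to be loose in some round, or if
$$\sum_{\text{rounds}} b_{P_i}(U,y_i)\ge\log N-\log^{0.9}N .$$
Accept a record if $\phi_H$ averages at least $-3\varepsilon/2$ on its stored coordinates and, unless it is a fallback, $y$ matches its transcript. A filter reports whether some record is accepted. An index reports which one.

**Intuition:** The query bets on the symbols of a transcript. The bets are fair under $\mu$, so an unrelated transcript rarely multiplies its capital by $N$. A near query wins about $\kappa$ bits for each bit of information in the transcript. Hence $(\log N)/\kappa$ bits suffice, and discarding the order of the records saves $\log N$ of them.

## 5 Theory

*Proof Sketch:* The upper bound analyzes Algorithm 1 for points drawn from $\mu$, and then chooses $\mu$ so that the analysis transfers to the actual data. For the lower bound we use random data in dimension $O(\log N)$. Given the filter, a data point looks uniform to every test with a description much shorter than $N$. The container theorem turns this into a lower bound on the dependence among the query's coordinates. Strong data processing converts that dependence into stored bits. Full proofs are in the supplementary materials.

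### 5.1 Bounding the Size from Above

**Lemma 2.** Suppose each full-support $\mu$ on $\Sigma^{d_0}$ determines a list of $2^{O(d_0)}$ functions into $[0,1]$. Every dataset has a model $\mu$, described by $o(N)$ bits, such that each $f$ on its list satisfies
$$\left|\operatorname{avg}_jf(x_j)-\mu(f)\right|\le\mu(f)/\log N+d_0^3/N .$$

**Theorem 1.** For every score pair and every dimension, there is a filter of size $(1/\kappa-1+o(1))N\log N$ and an index of size $(1/\kappa+o(1))N\log N$. Both have error probability $o(1)$.

### 5.2 Containers with Short Descriptions

An *$s$-random* set contains each coordinate independently with probability $s$. The *complexity* of a finite object is the length of the shortest program that prints it.

**Definition 4.** A sequence of random strings $X\in\Sigma^n$ is *flat with profile $h$* if, for every $s\in[0,1]$ and $s$-random $S$, the quantity $-\frac1n\log\Pr[X_S]$ tends to $h(s)$ in probability. Here $\Pr[X_S]$ is the probability of the observed substring, for the given $S$.

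A profile is a limit of normalized entropies, so it is concave and nondecreasing.

**Theorem 2.** Let $X$ be flat with profile $h$, let $h$ be differentiable at $s\in(0,1)$, and let $\varepsilon>0$. For infinitely many $n$ there are sets $C_S\subseteq\Sigma^S$ such that:

- $|C_S|\le2^{(h(s)+\varepsilon)n}$;
- $C_S$ has complexity at most $2^{(h(s)-sh'(s)+\varepsilon)n}$;
- $\Pr[X_S\in C_S]\ge1/(2\log n)$ for $s$-random $S$.

Listing the typical substrings would take about $2^{h(s)n}$ bits. The theorem lowers this exponent to $(h(s)-sh'(s))n$. Asymptotically, this is the dual total correlation $H(X_S)-\sum_{i\in S}H(X_i|X_{S\setminus i})$, averaged over $S$.

### 5.3 Bounding the Size from Below

**Theorem 3.** Suppose a mixture satisfies both inequalities of Definition 3 strictly, and let $\kappa_0=\max_ts^*(J_t)$. Let $d=\omega(\log N)$ and fix $0<q<p<1$. Every filter has size at least $(p-q)(1/\kappa_0-1-o(1))N\log N$. Every index has size at least $(p/\kappa_0-o(1))N\log N$.

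For a fixed similarity, $\kappa(S_L,S_H)$ is monotone in each threshold. It is therefore continuous almost everywhere.

**Theorem 4 (Main Theorem).** Fix a coordinate-wise similarity, thresholds at which $\kappa$ is continuous, and $0<q<p<1$. Let $d=\omega(\log N)$. The optimal size of a filter is
$$(p-q)\left(1/\kappa-1+o(1)\right)N\log N .$$
If $\kappa<1$, the optimal size of an index is $(p/\kappa+o(1))N\log N$.

Jaccard similarity has $a(u,v)=uv$ and $b(u,v)=\max(u,v)$, so $b$ vanishes at $(0,0)$. We define its $\kappa$ by Definition 3, excluding the mixture concentrated on $(0,0)$.

**Corollary 1 (Jaccard).** Consider nonempty subsets of a universe of size $d$, where $\omega(\log N)\le d\le2^{\sqrt N}$. Fix $0<S_L<S_H<1$ and $0<q<p<1$.

1. The filter formula of Theorem 4 holds wherever $\kappa$ is continuous.
2. For $S_L>1/3$, we have $\kappa=\big(2(S_H-S_L)/((1+S_H)(1-S_L))\big)^2$.
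3. Every filter has size at least $(p-q)(1/S_H-1-o(1))N\log N$. A stored set of MinHash signatures attains this constant in the limit $S_L\to0$.

**Corollary 2 (LSH).** Suppose $\mathrm{sim}$ is the collision probability of an LSH family on any domain, and $0\le S_L<S_H<1$. Then the filter bound of Theorem 1 holds with $((S_H-S_L)/(1-S_L))^2$ in place of $\kappa$. For $S_L>1/2$, no better constant holds for all LSH families.

## 6 Discussion

Whenever Theorem 4 applies with $\kappa<1$, a worst-case group test must spend $\Theta(\log N)$ bits per point, whatever classifier is used. For small error rates, the test is cheaper than a complete index by $\log N$ bits per point, to first order. This is exactly the cost of naming the points. The worst datasets are random ones with independent coordinates, in dimension a large multiple of $\log N$.

**Limitations:** Our results concern memory only. Our construction is neither fast nor single-pass. Sizes are expectations, and the factor $p-q$ is attained by sometimes answering without looking at the data. We do not determine the constant under a hard cap on the size. We also do not treat polynomially small $q$, or thresholds at which $\kappa$ jumps. The proof gives no useful rate for the $o(1)$ terms.

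# Supplementary Materials

## A Proofs

### A.1 Bounding the Size from Above

**Proof of Lemma 1.** Let $F(J)=\max_U[I(U;Y)-\kappa'I(U;X)]$, where $U$ takes $|\Sigma|+1$ values. The function $F$ is continuous and nonnegative, and it vanishes exactly when $s^*(J)\le\kappa'$.

The convex hull of $\{(J(\phi_H),J^\perp(\phi_L)):F(J)=0\}$ is compact. It misses the closed positive quadrant because $\kappa'<\kappa$. For small $\varepsilon$ it also misses $[-2\varepsilon,\infty)^2$. The first claim of the lemma follows from compactness in the same way.

By separation there are $\alpha,\beta\ge0$ and $g>0$ such that
$$\Psi(J)=\alpha(J(\phi_H)+2\varepsilon)+\beta(J^\perp(\phi_L)+2\varepsilon)+2g$$
is negative wherever $F=0$. On the compact set $\{\Psi\ge0\}$, the function $F$ has a positive minimum. Scaling down $\alpha,\beta,g$ therefore gives $F\ge\Psi$ everywhere. Now mix each test channel with a small fixed amount of uniform noise. By uniform continuity this lowers $F$ by at most $g$, and it bounds all likelihood ratios.

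Fix $P$ and consider a game. One player picks such a channel $T$ and a function $b$, bounded by a suitable constant, that satisfies property 1. The other picks a map $v:\Sigma\to\Sigma$. The payoff is
$$\mathbb E\big[b(U,v(X))-\alpha(\phi_H(X,v(X))+2\varepsilon)-\beta(\phi_L(P,v(X))+2\varepsilon)\big]-\kappa'I(U;X).$$
A mixed strategy of the second player defines a joint law $J$. The first player can answer with the best $T$ for $J$ and with $b(w,v)=\log(\Pr[U=w|Y=v]/\Pr[U=w])$, taking $b=0$ for impossible $v$. This earns at least $g$.

By the minimax theorem, some finitely supported mixed strategy earns at least $g$ against every map. Include the choice of strategy in $U$. Define $G_P(u)$ as the largest number satisfying property 2 for all $v$. Property 3 is then the guarantee against the minimizing map. ∎

**Proof of Lemma 2.** Let $\xi=1/\log N$, write $\hat f$ for the data average of $f$, and start from the uniform $\mu$. While some $f$ violates the bound, replace $\mu$ by the normalization of $\mu e^{\pm\xi f/2}$, using the sign of $\hat f-\mu(f)$.

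Since $e^{\pm\xi f/2}\le1\pm\xi f/2+\xi^2f/4$, the relative entropy of the empirical distribution with respect to $\mu$ drops by at least
$$\tfrac\xi2\left(|\hat f-\mu(f)|-\tfrac\xi2\mu(f)\right)\ge\frac{\xi d_0^3}{2N}$$
nats. It starts at $O(d_0)$, so there are $O(N/(\xi d_0^2))$ updates. Each is named by $O(d_0)$ bits. ∎

**Proof of Theorem 1.** It suffices to prove the theorem with any fixed $\kappa'<\kappa$ in place of $\kappa$.

**Gain and cost:** In one round, let $\bar G$ be the increment of $\Gamma$. Let $\bar c$ be the average over $j$ of $\mathrm{KL}(T_{P_j}(\cdot|x_j)\|P_jT_{P_j})$. Let $\tau$ be the number of rounds and $C$ the sum of the $\bar c$.

Suppose $y$ is near $x$ and loose. By property 2, the conditional mean of the bet $b_{P_i}(U,y_i)$ is at least $\bar G$. By property 1 and the variational formula for relative entropy, it is at most $\bar c$. Such a $y$ exists in every round except possibly the last, so $\Gamma\le C+\Lambda$. The stopping rule also gives $\Gamma\le\log N+\Lambda$.

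Now let $X\sim\mu$. The stop flags are part of the transcript, so $X_j$ has conditional law $P_j$ in every round that is reached. Property 3 gives $\mathbb E\Gamma\ge\kappa'\mathbb EC+g\,\mathbb E\tau$. Hence $\mathbb E\tau=O(\log N)$, and the last allowed round is reached with probability $o(1)$. Moreover,
$$\mathbb E(C-\log N)_+\le\mathbb E(C-\Gamma)+\Lambda\le(1/\kappa'-1)\log N+O(1).$$

**Record length:** Let $\Pi$ be the transcript and $\ell_0=\log(\Pr[\Pi|X]/\Pr[\Pi])$. This is the sum of three terms:

- the cost $C$;
- a martingale with $O(\log^{3/2}N)$ bounded increments;
- the surprisal of the flags, which is nonnegative and has mean at most $H(\tau)=O(\log\log N)$.

So $\ell=\lceil\max(\ell_0,\log N)\rceil$ satisfies $\mathbb E\ell\le(1/\kappa'+o(1))\log N$.

To choose $K$, first sample $\ell$ from its law given $x$. Then run rejection sampling on $\Pi_1,\Pi_2,\dots$ with target the law of $\Pi$ given $(x,\ell)$. The target has density at most $2^\ell/\Pr[\ell|x]$, so this also bounds the conditional mean of $K$. By Jensen's inequality,
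$$\mathbb E\log(2+K/N)\le\mathbb E\ell-\log N+H(\ell)+O(1).$$
Here $H(\ell)=O(\log\log N)$. With a universal prefix code for the quotient, records have mean length at most $(1/\kappa'-1+o(1))\log N$. Fallbacks add $o(\log N)$.

**Matching:** Let $y$ be near $x$. If $y$ ever fails to be loose, it matches. Otherwise the transcript ends with $\Gamma\ge\log N$ or produces a fallback. Until $y$ fails to be loose, its winnings minus $\Gamma$ form a submartingale with bounded increments. By Azuma's inequality, whp they do not fall below $-\log^{0.9}N$. So whp $y$ matches or the record is a fallback.

Next let $y$ be arbitrary and $X\sim\mu$. Let $u_y$ be the indicator of the strings that are not far from $y$. By property 1, the bets reach their threshold with probability at most $2^{\log^{0.9}N}/N$. If $y$ is not loose, the conditional mean of $u_y(X)$ is $\Omega(1)$. By Doob's inequality, this ever happens with probability $O(\mu(u_y))$.

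**From the model to the data:** Apply Lemma 2 to the following functions of $x$:

- the expected record length divided by $d_0$;
- $u_y(x)$, for each $y$;
- the probability that $y$ matches the transcript of $x$, for each $y$.

The first function gives the size bounds. If $y$ is far from all but at most one data point, the second gives $\mu(u_y)=O(d_0^3/N)$. The third then shows that $y$ matches $O(2^{\log^{0.9}N})$ stored transcripts in expectation.

Near pairs have $\phi_H\ge-\varepsilon$, and far pairs have $\phi_H<-2\varepsilon$. The check on stored coordinates therefore errs with probability $2^{-\Omega(\log^{0.95}N)}$, independently of the transcripts. For fallbacks it errs with probability at most $N^{-2}$. So whp a given near record is accepted and, for such $y$, no far record is. ∎

### A.2 Containers with Short Descriptions

Let $L=\log|\Sigma|\ge1$. Write $\iota(U|V)=-\log\Pr[U|V]$, evaluated at the observed values. Write $\iota\simeq a$ if $\iota/n\to a$ in probability. The string $x$ with the coordinates in $A$ deleted is $x_{-A}$. We use three facts.

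**(F1)** If $U$ takes $2^{O(n)}$ values and $\iota(U|V)\simeq a$, then $H(U|V)=an+o(n)$. This holds because $\iota/n$ is uniformly integrable.

**(F2)** Conditioning on an event of probability $2^{-o(n)}$ changes $\iota(U|V)$ by $o(n)$, whp under the conditioned law. Indeed, the likelihood ratio of any variable is at most $2^{o(n)}$, and it is below $2^{-u}$ with probability at most $2^{-u}$.

**(F3)** Let $Y$ be the output of a memoryless channel, possibly the identity, on $X$. Given side information $V$, let $S$ have independent coordinates and be independent of $(X,Y)$. Then $\iota(Y_S|V,S)$ is within $O(\sqrt n)$, in $L^2$, of its mean given $(X,V)$. This follows from the Efron–Stein inequality. Resampling one coordinate changes the value by at most two single-symbol surprisals, each with bounded second moment.

**Lemma 3.** Consider a stationary Markov chain whose steps may carry labels. Suppose two consecutive states are i.i.d. conditionally on some variable. Color the paths of $k$ steps with $c$ colors. Then the paths starting at times $0$ and $1$ have the same color with probability at least some $\delta(k,c)>0$.

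*Proof.* For $k=0$, the Cauchy–Schwarz inequality gives $\delta=1/c$. For $k>0$, put $\delta'=\delta(k-1,2^c)$. Assign to each path of $k-1$ steps the set of colors that its next step produces with probability at least $\delta'/(2c)$.

By induction, the sets at times $0$ and $1$ agree with probability at least $\delta'$. The actual color at time $0$ lies outside its set with probability at most $\delta'/2$. So with probability at least $\delta'/2$, that color lies in the set at time $1$. This event depends only on the first $k$ steps. The next step then repeats the color with probability at least $\delta'/(2c)$. ∎

The next lemma shrinks a container that is slightly too large.

**Lemma 4.** For every $\varepsilon>0$ and all sufficiently small $\eta>0$, the following holds for each fixed rational $\sigma\in(0,1/2)$ and $\xi>0$. Let $X$ be a random string on $S\subseteq[n]$, and let $A\subseteq S$ be an independent $\sigma$-random set. Suppose that
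$$\iota(X)\simeq a,\qquad \iota(X_{-A}|A)\simeq a-\sigma e,$$
and that whp $X$ lies in a set $C$ with $|C|\le2^{(a+\eta\sigma)n}$. Then there are sets $D_A$ of size at most $2^{(a-\sigma e+\xi)n}$ such that $X_{-A}\in D_A$ whp. Given $C$, the family $(D_A)$ has complexity at most $2^{(a-e+\varepsilon)n}$.

*Proof.* The chain rule gives $0\le e\le a\le L$. Put $\delta=\eta\sigma n$ and $\theta=\varepsilon/4$, and assume $\eta\le\theta/4$.

An *$A$-fiber* is a class of strings in $C$ with the same $x_{-A}$. Call it *large* if it has at least $2^{\sigma en-\delta}$ elements. The two surprisal assumptions imply that $X$ lies in a large fiber whp. Let $\Pi_A$ be the orthogonal projection on $\ell^2(C)$ that averages over large fibers and vanishes on the others. The matrix $M=\mathbb E_A\Pi_A$ is nonnegative, substochastic and positive semidefinite.

**Small sets:** Let $D\subseteq C$ be nonempty with $|D|\le2^{(e-\theta)n}$. Take the successive conditional probabilities of the uniform law on $D$, and mix each with a small multiple of the uniform law on $\Sigma$. Their negative logarithms $\ell_i(x)$ are bounded in terms of $\theta$ and $\Sigma$. They satisfy $\sum_i\ell_i(x)\le(e-7\theta/8)n$ on $D$.

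Call $x\in D$ *bad* for $A$ if $\sum_{i\in A}\ell_i(x)>\sigma(e-3\theta/4)n$. By Bernstein's inequality, this has probability at most $2^{-c\sigma n}$, where $c>0$ depends only on $\theta$ and $\Sigma$.

Within one fiber, $\sum_x\prod_{i\in A}2^{-\ell_i(x)}\le1$. So a fiber contains at most $2^{\sigma(e-3\theta/4)n}$ points of $D$ that are not bad. Hence
$$\langle1_D,\Pi_A1_D\rangle\le2^{-\sigma\theta n/2}|D|+\#\{\text{bad points}\}.$$
Averaging over $A$ and decreasing $c$ gives $\langle1_D,M1_D\rangle\le2^{-c\sigma n}|D|$.

Now let $u\ge0$ be supported on such a set. Decompose $u$ into its level sets and apply the triangle inequality for the seminorm $\langle u,Mu\rangle^{1/2}$. Since $\int_0^\infty|\{u>z\}|^{1/2}dz=O(\sqrt n)\|u\|_2$, decreasing $c$ once more gives $\|Mu\|_2\le2^{-c\sigma n}\|u\|_2$.

**Counting eigenvalues:** Let $u\ge0$ have sum at most $1$. Separating the entries above $2^{-(e-\theta)n}$ from the rest gives
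$$\|Mu\|_2\le2^{-c\sigma n}\|u\|_2+2^{-(e-\theta)n/2}.$$
Iterate this $k=\lceil L/(c\sigma)\rceil$ times from each point mass. We obtain $\operatorname{tr}M^{2k}\le9|C|2^{-(e-\theta)n}$.

The number of eigenvalues that are at least $2^{-3\delta}$ is at most $2^{6k\delta}$ times this bound. Since $k\delta\le(L/c+1)\eta n$, that number is at most $2^{(a-e+2\theta)n}$ for all small $\eta$, regardless of $\sigma$.

**The description:** Let $v$ be the law of $X$ restricted to the points of $C$ with probability at most $2^{-an+\delta}$. Then $v$ has mass $1-o(1)$, and $|C|\|v\|_2^2\le2^{2\delta}$.

Project $v$ onto the eigenvectors just counted, and round each coefficient to $O(n)$ bits. Call the result $\tilde v$. A program can compute these eigenvectors from $C$. We have
$$\mathbb E_A\|\Pi_A(v-\tilde v)\|_1\le\sqrt{|C|\,\langle v-\tilde v,M(v-\tilde v)\rangle}=O(2^{-\delta/2}).$$
Thus the sums of $\tilde v$ over large fibers approximate the law of $X_{-A}$ within $o(1)$ in $\ell^1$, on average over $A$. Let $D_A$ consist of the $\lfloor2^{(a-\sigma e+\xi)n}\rfloor$ strings with the largest estimates. Some set of this size carries mass $1-o(1)$, so $D_A$ does too. ∎

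**Proof of Theorem 2.** We start from a single string and resample it slowly. At each step we maintain a container for its current distribution.

**The chain:** Let $\lambda=h'(s)\le L$. Take $\eta\le\varepsilon/8$ from Lemma 4 applied with $\varepsilon/4$. Choose a rational $\sigma<s/2$ so small that
$$h(s)-h(s-u)\le(\lambda+\eta/16)u\qquad\text{for }0\le u\le2\sigma .$$
Let $\xi=\eta\sigma/12$, and let $m$ be a large constant. Put $r_j=m^{-4j}$ for $j\le m$, and $T=m^{4m+2}$.

Place each coordinate independently in group $G_j$ with probability $s/m$ for each $j$. Let $S$ be the union of the groups and let $X_0=X_S$. In step $t$, choose a block $B_t$ that contains each coordinate of $G_j$ independently with probability $r_j$. Obtain $X_t$ by resampling $X_{t-1}$ on $B_t$, from the law of $X_S$ conditioned on the other coordinates.

Let $Z_t$ consist of the groups, $X_0$, and $B_1,\dots,B_t$. Let $F_t=B_1\cup\dots\cup B_t$, and let $f_t$ be its expected density. Then $f_T\ge s(1-e^{-m^2})$. Given the groups and all blocks, each $X_t$ has the law of $X_S$. With the groups included in the state, the chain satisfies the hypothesis of Lemma 3.

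**Fixing the surprisals:** Color a path of $T+1$ steps by the following numbers, for all $t\le T+1$:

- $\iota(X_t|Z_t)$;
- the means over $A$ of $\iota(X_{t,-A}|Z_t,A)$, for $\sigma$-random and for $2\sigma$-random $A\subseteq S$.

Each number is divided by $n$, capped at $L+1$, and rounded to a multiple of $\gamma$. By Lemma 3, there is a color that the paths at times $0$ and $1$ both have, with probability bounded below in terms of $\gamma$ and the constants above. Let $\mathcal E$ be this event.

We will use finitely many statements that hold whp under the original law. They come from flatness, (F3), and concentration of set sizes. Let $\gamma\to0$ so slowly that $\Pr[\mathcal E]\ge1/\log n$ and their failure probabilities are $o(\Pr[\mathcal E])$. Pass to a subsequence on which the color and the normalized entropies below converge.

From now on we condition on $\mathcal E$. By (F2), surprisals may be computed under either law. We have $\iota(X_t|Z_t)\simeq a_t$ for constants $a_t\le L$, with $a_0=0$.

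**Concavity in time:** Condition on the groups and blocks, and write $\iota_{u,t}=\iota(X_t|X_u)$. On $\mathcal E$ we have $\iota_{0,t}\simeq a_t$ and $\iota_{1,t}\simeq a_{t-1}$. Under the original law, the Markov property gives
$$(\iota_{0,t}-\iota_{1,t})-(\iota_{0,t+1}-\iota_{1,t+1})=\log\frac{\Pr[X_1|X_0,X_t,X_{t+1}]}{\Pr[X_1|X_0,X_{t+1}]} .$$
The right side is below $-\sqrt n$ with probability at most $2^{-\sqrt n}$. So $a_t$ is concave in $t$, and
$$a_{t+1}-a_t\le L/t\qquad(1\le t\le T).\tag{1}$$

**Entropy of erased coordinates:** For a rate vector $\rho$, let $A$ be a fresh set containing each coordinate of $G_j$ independently with probability $\rho_j$. Define
$$g_t(\rho)=\lim\tfrac1nH(X_{t,A}|X_{t,-A},Z_t,A),\qquad g(\rho)=h(s)-h\Big(s-\tfrac sm\sum_j\rho_j\Big).$$
By flatness and (F1), $g$ is the same limit with $Z_t$ replaced by the groups alone. So $g-g_t$ is the normalized conditional mutual information between $Z_t$ and $X_{t,A}$. By the chain rule it is nondecreasing in $\rho$.

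The probability of $X_{t+1}$ given $Z_{t+1}$ factors into that of the coordinates outside $B_{t+1}$ and that of the resampled block. By (F3), replacing $B_{t+1}$ by a fresh copy changes the surprisal of the first factor by $o(n)$. Therefore
$$a_{t+1}-a_t=g(r)-g_t(r).\tag{2}$$

Outside $F_t$, the string $X_t$ is determined by $Z_t$. If $A\cap F_t$ has expected density $u$, it follows that
$$g_t(\rho)\le h(s)-h(s-u).\tag{3}$$
All slopes of $h$ to the left of $s$ are at least $\lambda$. So (2) and (3) give
$$a_{t+1}-a_t\ge\lambda(f_{t+1}-f_t).\tag{4}$$

For a constant rate $\sigma'\in\{\sigma,2\sigma\}$, we claim that
$$|g_t(\sigma')/\sigma'-\lambda f_t|\le\eta/16 .\tag{5}$$
The upper bound follows from (3) and the choice of $\sigma$.

For the lower bound, call group $j$ *fast* if $tr_j\ge m^2$. Let $\mathbf e_j$ be the $j$th unit vector. By (1), (2) and the monotonicity of $g-g_t$,
$$g_t(r_j\mathbf e_j)\ge\lambda r_js/m-L/t .$$
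The function $A\mapsto H(X_{t,A}|X_{t,-A},Z_t)$ is supermodular and vanishes at the empty set. Its expectation is therefore superadditive across groups, and convex in the rate within one group. Since $r_j\le\sigma$,
$$g_t(\sigma')\ge\sum_{j\text{ fast}}\frac{\sigma'}{r_j}g_t(r_j\mathbf e_j)\ge\sigma'\sum_{j\text{ fast}}\left(\frac{\lambda s}m-\frac L{m^2}\right).$$
At most one group has $m^{-2}<tr_j<m^2$. The groups slower than that contribute at most $m^{-2}$ to $f_t$. So the right side is at least $\sigma'(\lambda f_t-3L/m)$, which proves (5) for large $m$.

**Maintaining a container:** We construct sets $C_t$, depending on $Z_t$, such that $X_t\in C_t$ whp and $|C_t|\le2^{(a_t+\eta\sigma/2)n}$. Start with $C_0=\{X_0\}$.

Given $C_{t-1}$, let $C$ consist of the strings that agree with one of its members outside $B_t$. For large $m$, whp $L|B_t|\le\eta\sigma n/2$. By (4), $|C|\le2^{(a_t+\eta\sigma)n}$.

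Write $a'=a_t-g_t(\sigma)$ and $a''=a_t-g_t(2\sigma)$. By the coloring, (F3) and (F1), these are the limits in probability of $\iota(X_{t,-A}|Z_t,A)/n$ at the two rates. Apply Lemma 4, conditionally on a typical $Z_t$, to obtain sets $D_A$.

Choose disjoint sets $A_1,A_2$, each $\sigma$-random, whose union $A$ is $2\sigma$-random. Let $C_t$ consist of the strings $x$ such that:

- $x_{-A_1}\in D_{A_1}$ and $x_{-A_2}\in D_{A_2}$;
- $x_{-A}$ has at most $2^{(a'-a''+2\xi)n}$ extensions in $D_{A_2}$.

At most $2^{(a''-\xi)n}$ values of $x_{-A}$ violate the second condition, and $X_{t,-A}$ avoids them whp. So $X_t\in C_t$ whp. By averaging, we may fix $A_1,A_2$ for each $Z_t$.

A member of $C_t$ is determined by $x_{-A_1}$ together with one of the permitted extensions. By (5),
$$\tfrac1n\log|C_t|\le2a'-a''+3\xi=a_t+g_t(2\sigma)-2g_t(\sigma)+3\xi\le a_t+\eta\sigma/2 .$$

By Lemma 4, this step adds $O(2^{bn})$ to the complexity, where $b=a_t-g_t(\sigma)/\sigma+\varepsilon/4$. By (4) and (5),
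$$b\le a_T-\lambda s+\eta+\varepsilon/4 .$$
Since $T$ is constant, the complexity of $C_T$ obeys the same bound up to a constant factor.

**Covering:** Given $S$, draw $\lceil2^{(h(s)-a_T+3\xi)n}\rceil$ independent copies of $Z_T$. Here $a_T\le h(s)$, because conditioning reduces entropy. Let $C_S$ be the union of the corresponding sets $C_T$. It has the required size and complexity.

Call a pair $(z,x)$ *good* if $x\in C_T(z)$, $\Pr[x|z]\le2^{-(a_T-\xi)n}$ and $\Pr[x|S]\ge2^{-(h(s)+\xi)n}$. The pair $(Z_T,X_T)$ is good whp. For a good pair, Bayes' rule gives
$$\Pr[z|S]\ge\Pr[z|x,S]\,2^{-(h(s)-a_T+2\xi)n}.$$
Sum this over the good $z$. For typical $(S,x)$, each copy covers $x$ with probability at least $\frac122^{-(h(s)-a_T+2\xi)n}$. So $X_T\in C_S$ whp, and we may fix the copies.

Under the original law, this event has probability at least $(1-o(1))\Pr[\mathcal E]$. Under that law, $(S,X_T)$ is distributed as $(S,X_S)$. ∎

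### A.3 Bounding the Size from Below

**The hard instance:** Perturb the weights $w_t$ to make them rational. Group $k$ independent coordinates into one symbol, with $w_tk$ of them drawn from $J_t$. This gives a source $P$, a channel $W$, and $Q=PW$, on alphabets that we restrict to their supports. The constant $s^*$ of this pair, and of each of its powers, is at most $\kappa_0$.

Let $n=\lfloor(\log N)/R\rfloor$ for a small constant $R>0$. Draw $N$ independent data points from $P^n$, and let $X$ be one of them, chosen uniformly. Let $Y'$ be the output of $W^n$ on $X$.

The *positive query* $Y$ keeps each symbol of $Y'$ with probability $s_0$ and otherwise replaces it by a fresh sample from $Q$. The *negative query* is an independent sample from $Q^n$.

Take $s_0<1$ close to $1$ and $R$ small. By strict feasibility and Hoeffding's inequality, whp the positive query is near $X$ and far from all other points. Likewise, the negative query is whp far from all points. Repeating each string and padding embeds the instance in dimension $d=\omega(\log N)$, and changes scores by $o(1)$.

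Fix $0<\eta<R$ and $s_1\in(s_0,1)$. Call a law $\nu$ of $X$ *pseudorandom* if, for both $V=Y'$ and $V=Y$,
$$\left|\Pr\nolimits_\nu[V_S\in C]-Q^S(C)\right|\le2^{-\eta n/4}$$
for all $S$ and all $C$ of complexity at most $2^{(R-\eta)n}$.

Assume for now that $\kappa_0<1$, and fix $0<\beta<(1/\kappa_0-1)(R-\eta)$. Let $\nu'$ be the unnormalized restriction of $\nu$ to $\{x:\nu(x)\le2^{\beta n}P^n(x)\}$.

**Lemma 5.** Let $\nu$ be any sequence of pseudorandom laws, and let $Z=(S,Y'_S)$ for $s_1$-random $S$. Consider the density of $Z$ under $\nu'$ with respect to its law under $P^n$. For every $\varepsilon>0$, the outputs at which this density exceeds $2^{\varepsilon n}$ have $\nu'$-mass $o(1)$.

*Proof.* Otherwise, along a subsequence, a set $\mathcal A$ of outputs has $\nu'$-mass at least a constant $c>0$ and reference mass at most $2^{-\varepsilon n}$. The points $x$ with $\Pr[Z\in\mathcal A|x]\ge c/2$ carry $\nu'$-mass at least $c/2$. Condition on them.

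**Making $Y'$ flat:** By (F3), $\iota(Y'_S|S)$ is close to its mean given $X$. Round these normalized means on a finite grid of rational rates, and condition $X$ on the most likely pattern. Refine the grid and the rounding so slowly that this event has probability at least $1/\log n$. Pass to a subsequence on which the patterns converge.

By (F2), the surprisals converge at every rational rate under the new law $\nu''$. Their limit is Lipschitz by (F1), and surprisal is monotone in $S$. So $Y'$ is flat under $\nu''$, with some profile $h$. We also have
$$\nu''\le O(\log n)\,\nu,\qquad\mathrm{KL}(\nu''\|P^n)\le\beta n+o(n).$$

Any union of type classes has complexity $\mathrm{poly}(n)$. By pseudorandomness, $Y'_S$ is therefore $Q$-typical under $\nu''$, except with exponentially small probability. So the normalized log-density of $Y'_S$ with respect to $Q^S$ tends to
$$\psi(s)=sH(Q)-h(s).$$
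This function is convex and nondecreasing. The set $\mathcal A$ still has probability at least $c/2$, which forces $\psi(s_1)\ge\varepsilon$.

**Applying the container theorem:** Choose $s\in(s_1,1)$ at which $h$ is differentiable. Suppose that $h(s)-sh'(s)<R-\eta$. Take the sets $C_S$ from Theorem 2 with a small error parameter, and delete their atypical strings.

The remaining sets have complexity at most $2^{(R-\eta)n}$. They satisfy $Q^S(C_S)\le2^{-\varepsilon n/2}$, because $\psi(s)\ge\varepsilon$. Yet for some $S$ we have $\Pr_\nu[Y'_S\in C_S]=\Omega(1/\log^2n)$. This contradicts pseudorandomness. Hence
$$s\psi'(s)=\psi(s)+h(s)-sh'(s)\ge R-\eta .\tag{6}$$

**Counting bits:** Under $\nu''$, let $E_i$ equal $Y'_i$ with probability $s$ and an erasure otherwise. Let $D(\cdot|\cdot)$ denote conditional relative entropy with respect to the corresponding law under $P^n$. Put $U_i=(E_{<i},X_{>i})$. Replacing $X_i$ by $E_i$ one coordinate at a time gives
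$$D(X)-D(E)=\sum_i\big[D(X_i|U_i)-D(E_i|U_i)\big].$$
By strong data processing, $D(E_i|U_i)\le\kappa_0D(X_i|U_i)$. By convexity, $D(E_i|U_i)\ge D(E_i|E_{-i})$. Therefore
$$D(X)\ge(1/\kappa_0-1)\sum_iD(E_i|E_{-i}).$$

The last sum equals $ns\psi_n'(s)$, where $\psi_n(s)=\frac1n\mathbb E_SD(Y'_S)$. The convex functions $\psi_n$ converge to $\psi$, so their derivatives converge at $s$. By (6), $\beta\ge(1/\kappa_0-1)(R-\eta)$. This contradicts the choice of $\beta$. ∎

**Lemma 6.** Uniformly over pseudorandom $\nu$ and functions $f$ with values in $[0,1]$,
$$\int\mathbb E[f(Y)|x]\,d\nu'(x)\le Q^n(f)+o(1).$$

*Proof.* It suffices to treat an arbitrary sequence of such $\nu$. Let $v$ be the average, over $s_1$-random $S$, of the density of $Y'_S$ under $\nu'$. The density of $Y$ under $\nu'$ is $\mathsf Tv$, where $\mathsf T$ resamples each coordinate from $Q$ with probability $1-s_0/s_1$.

By Lemma 5, $v$ is within $o(1)$ in $L^1(Q^n)$ of a function $v_0$ bounded by $2^{\varepsilon n}$. The operator $\mathsf T$ multiplies the degree-$j$ part of the Efron–Stein decomposition by $(s_0/s_1)^j$. So the part of $\mathsf Tv_0$ above degree $\theta n$ has $L^2$ norm at most $(s_0/s_1)^{\theta n}2^{\varepsilon n}$. For any fixed $\theta>0$, this tends to zero if $\varepsilon$ is small enough.

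The remaining part is a sum of functions of at most $\theta n$ coordinates each. Rounding their values gives a function $w$ with $\|\mathsf Tv-w\|_1=o(1)$. For small $\theta$, the set $C=\{w>1\}$ has complexity at most $2^{(R-\eta)n}$. Hence
$$Q^n\big((\mathsf Tv-1)f\big)\le Q^n\big((w-1)1_C\big)+o(1)\le\Pr\nolimits_\nu[Y\in C]-Q^n(C)+o(1)=o(1).\quad∎$$

**Proof of Theorem 3.** Let $M$ be the stored string, $\omega$ the shared randomness, and $j$ the position of $X$ in the dataset. The data points are independent, so
$$I(X;j,M,\omega)\le H(M|\omega)/N .$$
Also $H(M|\omega)\le\mathbb E|M|+O(\log(2+\mathbb E|M|))$. It therefore suffices to bound $H(M|\omega)$ from below.

**Indexes:** By Fano's inequality and strong data processing,
$$(p-o(1))\log N\le I(Y;j,M,\omega)\le\kappa_0I(X;j,M,\omega).$$

**Filters:** The claim is trivial for $\kappa_0=1$, so assume $\kappa_0<1$. Let $\nu$ be the law of $X$ given $(M,\omega)$.

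The definition of pseudorandomness involves $2^{O(2^{(R-\eta)n})}$ tests. By Hoeffding's inequality and a union bound, the largest deviation of their averages over the dataset has mean $O(2^{-\eta n/2})$. The value of a test under $\nu$ is the conditional expectation of its data average. By Jensen's and Markov's inequalities, $\nu$ is pseudorandom whp.

Let $m_\nu$ be the mass of $\nu-\nu'$. By Lemma 6, for pseudorandom $\nu$ the filter accepts the positive query with probability at most $m_\nu+o(1)$ more than the negative query. Averaging gives $\mathbb E\,m_\nu\ge p-q-o(1)$.

On the other hand, $\mathrm{KL}(\nu\|P^n)\ge m_\nu\beta n-1$. So
$$H(M|\omega)/N\ge\mathbb E\,\mathrm{KL}(\nu\|P^n)\ge(p-q-o(1))(\beta/R)\log N .$$
We may take $\beta/R$ arbitrarily close to $1/\kappa_0-1$. ∎

### A.4 The Main Theorem and Its Corollaries

**Proof of Theorem 4.** A mixture that is feasible for $(S_L-\varepsilon,S_H+\varepsilon)$ is strictly feasible for $(S_L,S_H)$, because $b>0$. Theorem 3 and continuity give the lower bounds. The filter bound is trivial when $\kappa=1$.

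For the filter upper bound, use the shared randomness to choose among three options:

- with probability $q-o(1)$, accept every query;
- with probability $p-q+o(1)$, build the filter of Theorem 1;
- otherwise, reject every query.

For the index, build the structure of Theorem 1 with probability $p+o(1)$ and store nothing otherwise. ∎

**Proof of Corollary 1.** *Part 1.* The lower bound follows as above. To obtain a score pair, subtract a small positive constant from both scores, which preserves strict feasibility of the chosen mixture.

For the upper bound, divide the data into classes by set size $[2^j,2^{j+1})$. Pad each nonempty class to at least $N^{1/4}$ points by repetition, which adds $o(N)$ points. A query needs to examine only the $O(1)$ classes that can contain a near set.

For class $j$, draw $\lceil\log^2N\rceil$ random subsets of the universe, each of density $w2^{-j}$. Map a set to the bits recording which subsets it meets. For a data set $x$ and query $y$, one coordinate satisfies
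$$\mathbb E\,a=w2^{-j}|x\cap y|+O(w^2),\qquad\mathbb E\,b=w2^{-j}|x\cup y|+O(w^2).$$
For $w$ small compared with $\varepsilon$, whp near and far pairs respectively have nonnegative averages of
$$\phi_H=a-(S_H-\varepsilon)b-\varepsilon w/4,\qquad\phi_L=(S_L+\varepsilon)b-a-\varepsilon w/4 .$$
This score pair has constant at least $\kappa(S_L+\varepsilon,S_H-\varepsilon)$. Apply Theorem 1 to each class, and randomize as in Theorem 4.

*Part 2.* Let $J$ be the law of two bits $X,Y$ with $s^*(J)\le\rho^2$. Then
$$J^\perp(X\ne Y)-J(X\ne Y)=2\operatorname{Cov}(X,Y)\le\rho(\operatorname{Var}X+\operatorname{Var}Y)\le\rho\,J^\perp(X\ne Y).$$
So the disagreement probabilities of a mixture of such laws satisfy
$$\Delta\ge(1-\rho)\Delta^\perp.\tag{7}$$
Equality holds when we mix uniform bits of correlation $\rho$ with the constant pair $(1,1)$.

Jaccard similarity $S$ corresponds to $\Delta/(\mathbb EX+\mathbb EY)=\delta(S)$, where $\delta(S)=(1-S)/(1+S)$. The denominator is the same for $J$ and $J^\perp$. So feasibility and (7) force
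$$\rho\ge1-\frac{\delta(S_H)}{\delta(S_L)}=\frac{2(S_H-S_L)}{(1+S_H)(1-S_L)} .$$
By varying the weights in the equality case, we can realize every $\delta(S_L)\in(0,1/2]$. This covers all $S_L\ge1/3$.

*Part 3.* Let $X$ be a bit with mean $w<S_L$. Let $Y=X$ with probability $S_H+\varepsilon$, and $Y=0$ otherwise. This law is strictly feasible. Its channel is a function of an erasure channel, so $s^*\le S_H+\varepsilon$. Theorem 3 gives the lower bound.

For the upper bound, let $k=\lfloor1/S_L\rfloor$. Take $D$ independent MinHash values and hash each to $[k]$, where $D=\lceil\log N/((S_H-2\varepsilon)\log k)\rceil$. Accept if some stored signature agrees with the query's in at least $(S_H-\varepsilon)D$ places.

A near pair passes whp. A far pair passes with probability at most $2^D(2/k)^{(S_H-\varepsilon)D}$, which is $o(1/N)$ for large $k$. The set of signatures takes $N(D\log k-\log N+O(1))$ bits. Randomize as in Theorem 4, and let $S_L$ and then $\varepsilon$ tend to zero. ∎

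**Proof of Corollary 2.** Hash each of $\lceil\log^2N\rceil$ independent LSH values to a random bit. Whp the disagreement fractions between the query and the data are within $o(1)$ of $(1-\mathrm{sim})/2$. By (7), the resulting problem on bit strings has
$$\sqrt\kappa\ge1-\frac{1-S_H}{1-S_L}-o(1),$$
and Theorem 1 applies.

The fraction of agreeing bits is itself an LSH similarity, by bit sampling. For $S_L>1/2$, the equality case of (7) shows that its constant is exactly $((S_H-S_L)/(1-S_L))^2$. Theorem 4 then gives the matching lower bound. ∎
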